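\documentclass[11pt]{article}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\score}{\widehat{\mathfrak s}}
\newcommand{\euler}{X^{\mathrm{EM}}}
\newcommand{\ada}{X^{\mathrm{ada}}}
\newcommand{\ent}{\mathsf H}
\newcommand{\fis}{\mathsf I}
\newcommand{\qv}[1]{\langle #1\rangle}
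\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Second-order error bounds for the denoising diffusion probabilistic model and minimax optimality of the cosine schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampler of the denoising diffusion probabilistic model (DDPM) is the Euler--Maruyama scheme for the F\"ollmer process. Koike (2026) used this fact to bound its error in relative entropy at first order in the step size. We show that the discretization terms of such bounds can essentially be squared.
In particular, if the target has finite Fisher information $\fis$ relative to the standard Gaussian, then $N$ steps of the cosine schedule without early stopping have discretization error $O((\sqrt{\fis}+\fis)/N)$ in total variation. In relative entropy the error is $O(N^{-2})$ once the relative score has a finite fourth moment. These bounds contain no dimension, logarithm or Lipschitz constant. We prove that no schedule does better in the worst case, and that equidistant steps cannot beat $N^{-1/2}$ in total variation. Another schedule replaces $\fis$ by the relative entropy, up to a logarithm. We also obtain second-order versions of Koike's bounds with early stopping.
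\end{abstract}

\section{Introduction}

Fix a probability distribution $\mu$ on $\mathbb R^d$ with finite second moment. Its \emph{F\"ollmer process} is $X_t=tX_1+\beta_t$, $t\in[0,1]$, where $X_1\sim\mu$ and $\beta$ is an independent standard Brownian bridge. Writing $p_t$ for the density of $X_t$, one has
\begin{equation}\label{eq:sde}
dX_t=v_t\,dt+dW_t,\qquad v_t:=\frac{X_t}{t}+\nabla\log p_t(X_t),
\end{equation}
for a Wiener process $W$. Take a grid $0<t_0<\dots<t_N=1-\delta\le1$ with steps $h_i=t_{i+1}-t_i$, and an estimator $\score(x,t)$ of $\nabla\log p_t(x)$. The Euler--Maruyama scheme for \eqref{eq:sde} is
\begin{equation}\label{eq:em}
\euler_{t_0}=\sqrt{t_0}Z_{-1},\qquad
\euler_{t_{i+1}}=\frac{t_{i+1}}{t_i}\euler_{t_i}+h_i\score(\euler_{t_i},t_i)+\sqrt{h_i}Z_i,
\end{equation}
where the $Z_i$ are independent with law $\gamma_d=N(0,I_d)$. Koike \cite{Ko26a} pointed out that $(\euler_{t_i}/\sqrt{t_i})_i$ is exactly the sampler of the \emph{denoising diffusion probabilistic model} (DDPM) \cite{HJA20} with variance schedule $1-t_i/t_{i+1}$. Sharpening \cite{BDDD24,CDGS25}, Theorems 3.1 and 3.2 of \cite{Ko26a} bound the discretization part of the relative entropy $H(P^{X_{t_N}}\mid P^{\euler_{t_N}})$ by
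\begin{align}
&\kappa d\log(1/\delta)+2\kappa\E[|X_1|^2]&&\text{if }h_i\le\kappa(1-t_{i+1})\text{ for all }i,\label{eq:old1}\\
&\fis\max_ih_i&&\text{if }\delta=0.\label{eq:old2}
\end{align}
Here $\fis$ is the Fisher information of $\mu$ relative to $\gamma_d$. Both bounds compare entire paths through Girsanov's theorem. At best they are of order $1/N$, which gives $N^{-1/2}$ in total variation.

Faster rates are known under early stopping ($\delta>0$). Up to logarithms, Li and Yan \cite{LiYa25} obtained $d/N$ in total variation, and $d$ can be replaced by an intrinsic dimension \cite{LiYa25,LHC25}. Jain and Zhang \cite{JaZh25} and Jiao, Zhou and Li \cite{JZL25} obtained $(d/N)^2$ in relative entropy. These results use geometric-type schedules, and Remark 3.3 of \cite{Ko26a} leaves open whether the F\"ollmer approach can reach such a rate. Other analyses replace $d$ by measures of the information needed to describe a sample \cite{AgBa26,Wa26}. Samplers with rejection steps achieve polylogarithmic dependence on the accuracy \cite{CCDR26}, and with adaptive steps they need only about $\sqrt d$ score evaluations \cite{CCC26}; their guarantees again involve early stopping and an ambient or intrinsic dimension. In the dimension-free setting of \eqref{eq:old2}, we know of no bound beyond first order.

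This paper improves both \eqref{eq:old1} and \eqref{eq:old2} to second order and determines the optimal rates in the setting of \eqref{eq:old2}. Let $f=d\mu/d\gamma_d$ and
\[
\psi(x):=\min\{x,x^2\}\qquad(x\ge0).
\]
For the cosine schedule of \cite{NiDh21} with $\delta=0$, and with $\es$ the $L^2$ error of $\score$, we prove
\begin{equation}\label{eq:new}
\begin{split}
\tv(\mu,P^{\euler_1})&\lesssim\es+\frac{\sqrt{\fis}+\fis}{N},\\
H(\mu\mid P^{\euler_1})&\lesssim\es^2+\frac{\fis}{N^2}+\int\psi\Big(\frac{|\nabla\log f|^2}{N}\Big)d\mu .
\end{split}
\end{equation}
Matching lower bounds hold for every schedule (Corollary \ref{coro:minimax}). The choice of schedule matters, since \eqref{eq:new} is false for equidistant grids. For \eqref{eq:old1}, Theorem \ref{thm:early} answers the question of \cite{Ko26a} under the same condition on the steps.

All upper bounds follow from one inequality, Theorem \ref{thm:main}. The density of the output relative to the target is the conditional expectation of the Girsanov density given the endpoint. A perturbation of the drift whose time integral is zero makes a simple contribution to this conditional expectation (Proposition \ref{prop:ibp}). We split the discretization error into such a perturbation and a remainder, which is small because $v$ is a martingale. Removing a displacement gradually over the remaining time is an idea from coupling by change of measure \cite{ATW06} and shifted composition \cite{AlCh24}. Those methods, like the second-order analysis of Langevin discretization in \cite{MFWB22}, need regularity of the drift. Here its martingale property is used instead.

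Section \ref{sec:follmer} collects the required facts about $X$. Section \ref{sec:main} states the upper and lower bounds and compares them with earlier work. The longer proofs are in the appendix.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean or Hilbert norm, $P^\xi$ for the law of $\xi$, and $\|\xi\|_p=\E[|\xi|^p]^{1/p}$. Relative entropy and total variation distance are denoted by $H(\cdot\mid\cdot)$ and $\tv$, and $\ent:=H(\mu\mid\gamma_d)$. The density of $N(0,sI_d)$ is $\phi_s$. For a continuous vector-valued martingale $M$, we set $M^*=\sup_t|M_t|$ and let $\qv M$ be the sum of the quadratic variations of its coordinates. We write $a\lesssim b$ if $a\le Cb$ for a \emph{universal} constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Preliminaries on the F\"ollmer process}\label{sec:follmer}

Let $\mathbf F=(\mathcal F_t)$ be the completed filtration of $X$. Put $m_t=\E[X_1\mid\mathcal F_t]$ and $\Gamma_t=\Cov[X_1\mid\mathcal F_t]/(1-t)$. The following facts go back to \cite{Fo86,Le13,ElLe18,ELS20}; see Section 2 and Appendix A.3 of \cite{Ko26a} for the present generality.

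\begin{proposition}\label{prop:known}
\begin{enumerate}[label={\normalfont(\alph*)}]
\item $X$ is Markov, $\mathbf F$ is right-continuous, and \eqref{eq:sde} holds with an $\mathbf F$-Wiener process $W$.
\item $v_t=(m_t-X_t)/(1-t)$. The processes $(m_t)_{t\le1}$ and $(v_t)_{t<1}$ are continuous martingales with $dm_t=\Gamma_tdW_t$ and $dv_t=(1-t)^{-1}(\Gamma_t-I_d)dW_t$.
\item $2\ent=\int_0^1\E[|v_t|^2]dt$. If $\ent<\infty$, then $v_t=\nabla\log(f*\phi_{1-t})(X_t)$ and
\begin{equation}\label{eq:logf}
\log f(X_1)=\int_0^1v_t\cdot dW_t+\frac12\int_0^1|v_t|^2dt.
\end{equation}
\end{enumerate}
\end{proposition}

By (b), $v_t=\E[X_1-\beta_t/(1-t)\mid\mathcal F_t]$, so
\begin{equation}\label{eq:v2}
\E[|v_t|^2]\le\E[|X_1|^2]+\frac{td}{1-t}.
\end{equation}
We set $\fis:=\int|\nabla\log f|^2d\mu$ if $\mu\ll\gamma_d$ and $\sqrt f$ belongs to the Sobolev space $W^{1,2}(\gamma_d)$, and $\fis:=\infty$ otherwise. The next statement is also standard.

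\begin{proposition}\label{prop:fisher}
If $\fis<\infty$, then $v$ is a continuous martingale on $[0,1]$ with $v_1=\nabla\log f(X_1)$. Moreover,
\[
\E[\qv v_1]\le\fis,\qquad \E\int_0^1(1-t)d\qv v_t\le2\ent\le\fis,\qquad\int_0^{t_0}\E[|v_t|^2]dt\le2t_0\ent.
\]
\end{proposition}

\begin{proof}
For $0<t<1$, the conditional density of $X_1$ given $X_t=x$ is proportional to $f(y)\phi_{1-t}(y-x)$. This function of $y$ lies in $W^{1,1}(\mathbb R^d)$, so its gradient has integral zero. This says that $v_t=\E[\nabla\log f(X_1)\mid\mathcal F_t]$. The inequalities follow from Proposition \ref{prop:known}(c), because $\E[\qv v_t]\le\E[|v_t|^2]\le\fis$ and $\E[|v_t|^2]$ is non-decreasing.
\end{proof}

Our main tool is a form of the integration by parts formula for mixtures of Brownian bridges; see Roelly and Thieullen \cite{RoTh02}. We prove the version we need.

\begin{proposition}\label{prop:ibp}
Let $T\in(0,1]$ satisfy $\sup_{t<T}\E[|v_t|^2]<\infty$. Let $a$ be progressively measurable with $\E\int_0^T|a_t|^2dt<\infty$, and put $D_t=\int_0^ta_sds$. If $D_T=0$ a.s., then
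\[
\E\Big[\int_0^Ta_t\cdot dW_t\Bigm|X_T\Big]=\E\Big[\int_0^TD_t\cdot dv_t\Bigm|X_T\Big].
\]
\end{proposition}

\begin{proof}
Let $g$ be a bounded Borel function, $s<T$ and $\zeta_s=(X_T-X_s)/(T-s)$. Given $\mathcal G_u=\mathcal F_u\vee\sigma(X_T)$, the process $X$ is a Brownian bridge on $[u,T]$. Hence $\E[X_{u'}-X_u\mid\mathcal G_u]=(u'-u)\E[\zeta_s\mid\mathcal G_u]$ for $u\le u'\le s$. It follows that
\[
\E\Big[g(X_T)\int_0^sa_t\cdot dX_t\Big]=\E[g(X_T)D_s\cdot\zeta_s]
\]
for every bounded adapted step process $a$. Both sides are continuous in $a\in L^2(dt\otimes P)$, so the identity holds for the given $a$.

Let $s\uparrow T$. Since $D_T=0$, we have $\E[|D_s|^2]\le(T-s)\E\int_s^T|a_t|^2dt=o(T-s)$, while $\E[|\zeta_s|^2]=O(1/(T-s))$ by \eqref{eq:sde}. Thus $\E[\int_0^Ta_t\cdot dX_t\mid X_T]=0$. Finally, $\int_0^Ta_t\cdot v_tdt=-\int_0^TD_t\cdot dv_t$ because $D_0=D_T=0$.
\end{proof}

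\section{Error bounds for the DDPM sampler}\label{sec:main}

Write $T=t_N=1-\delta$. The first two conditions below are those of \cite{Ko26a}. The third is weaker than \ref{ass:geom} and allows $T=1$.
\begin{enumerate}[label={\normalfont[A\arabic*]}]
\item\label{ass:geom} For some $\kappa>0$, $h_i\le\kappa(1-t_{i+1})$ for $i=0,\dots,N-1$.
\item\label{ass:score} $\score$ is measurable and $\sum_{i=0}^{N-1}h_i\E[|\nabla\log p_{t_i}(X_{t_i})-\score(X_{t_i},t_i)|^2]\le\es^2<\infty$.
\item\label{ass:cos} For some $\kappa>0$ and $\rho\in(0,1]$, $h_i^2\le\kappa^2(1-t_i)\max\{1-t_i,\rho\}$ for $i=0,\dots,N-1$.
\end{enumerate}

\subsection{A general second-order bound}

For $t\in[t_i,t_{i+1})$, let $r(t)=t_{i+1}-t$ be the time left in the current step.

\begin{definition}[Admissible pair]
A pair $(w,\eta)$ of bounded, positive, continuous functions on $[t_0,T)$ is \emph{admissible} if
(i) $w$ is Lipschitz, $w'\ge-1$ a.e.\ and $w(T-)=0$;
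(ii) $\eta/w$ is non-decreasing;
(iii) $r\le\min\{w,\eta\}$.
\end{definition}

The function $\eta$ is an envelope of the step size. The value $w(t)$ is the time over which an error made at $t$ is compensated in the proof.

\begin{theorem}\label{thm:main}
Assume \ref{ass:score} and $\sup_{t<T}\E[|v_t|^2]<\infty$. For an admissible pair $(w,\eta)$, set
\[
\eps^2=\es^2+\int_0^{t_0}\E[|v_t|^2]dt,\qquad
\Lambda^2=\E\int_{t_0}^T\frac{r(t)^2}{w(t)}d\qv v_t,\qquad
A=\int_{t_0}^T\eta(t)d\qv v_t.
\]
Then
\[
H(P^{X_T}\mid P^{\euler_T})\lesssim\eps^2+\Lambda^2+\E[\psi(A)]
\quad\text{and}\quad
\tv(P^{X_T},P^{\euler_T})\lesssim\eps+\Lambda+\E[A].
\]
\end{theorem}

We prove this in Appendix \ref{pf:main}. The Girsanov argument of \cite{Ko26a} bounds the relative entropy by $\eps^2+\E\int_{t_0}^T r\,d\qv v\le\eps^2+\E[A]$. At the price of $\Lambda^2$, which is quadratic in the step size, Theorem \ref{thm:main} squares $A$ on the event $\{A\le1\}$. It also shows that $\E[A]$ bounds the total variation distance without Pinsker's square root.

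\subsection{Sampling without early stopping}

The following result improves Theorem 3.2 of \cite{Ko26a}.

\begin{theorem}\label{thm:fisher}
Assume \ref{ass:score}, \ref{ass:cos}, $t_N=1$ and $\fis<\infty$. Then
\begin{align}
\tv(\mu,P^{\euler_1})&\lesssim\es+\sqrt{t_0\ent}+\kappa\sqrt{(1+\ent)(\ent+\rho\fis)},\label{eq:f-tv}\\
H(\mu\mid P^{\euler_1})&\lesssim\es^2+t_0\ent+\kappa^2(\ent+\rho\fis)+\int\big\{\psi(\kappa\log_+f)+\psi(\kappa\rho|\nabla\log f|^2)\big\}d\mu.\label{eq:f-kl}
\end{align}
If $\rho=1$, the term $\psi(\kappa\log_+f)$ can be omitted.
\end{theorem}

The proof is in Appendix \ref{pf:fisher}. We apply the theorem to two schedules.

\begin{example}[Cosine schedule]\label{ex:cos}
Let $1-t_i=\cos^2\varphi_i$, where $\varphi_i=\pi i/(2N)$ for $1\le i\le N$ and $0<\varphi_0<\varphi_1$. This is the schedule of \cite{NiDh21} with zero offset. Since $h_i\le2\cos\varphi_i\,(\varphi_{i+1}-\varphi_i)$, condition \ref{ass:cos} holds with $\rho=1$ and $\kappa=\pi/N$. Also $t_0\lesssim N^{-2}$.
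\end{example}

\begin{example}[Hyperbolic schedule]\label{ex:sinh}
Given $\rho\in(0,1]$, let $1-t_i=\rho\sinh^2((1-i/N)\arsinh\rho^{-1/2})$ for $1\le i\le N$, and let $0<t_0<\min\{t_1,N^{-2}\}$. The mean value theorem gives $h_i\le2N^{-1}\arsinh(\rho^{-1/2})\sqrt{(1-t_i)(1-t_i+\rho)}$. Thus \ref{ass:cos} holds with $\kappa\lesssim\log(e/\rho)/N$.
\end{example}

Since $2\ent\le\fis$, Theorem \ref{thm:fisher} has the following immediate consequence.

\begin{corollary}\label{coro:rates}
Assume \ref{ass:score} and $\fis<\infty$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item The cosine schedule satisfies \eqref{eq:new}. In particular, for every $q\in[2,4]$,
\[
H(\mu\mid P^{\euler_1})\lesssim\es^2+\frac{\fis}{N^2}+\frac{\fis_q}{N^{q/2}},\qquad\text{where }\fis_q:=\int|\nabla\log f|^qd\mu.
\]
\item If $\mu\ne\gamma_d$, the hyperbolic schedule with $\rho=\ent/\fis$ satisfies
\[
\tv(\mu,P^{\euler_1})\lesssim\es+\frac{(\sqrt{\ent}+\ent)\log(\fis/\ent)}{N}.
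\]
\end{enumerate}
\end{corollary}

\begin{rmk}[Comparison to \cite{Ko26a,CDGS25}]
Let $\fis\ge1$. To make the discretization error at most $\alpha$ in total variation, \eqref{eq:old2} requires $\fis/\alpha^2$ steps; see also \cite{KaNa26} for a related path-space bound. Under the same assumption on $\mu$, part (a) needs $O(\fis/\alpha)$ steps, with a schedule that does not depend on $\mu$. In relative entropy, \eqref{eq:new} is never worse than \eqref{eq:old2} up to a constant, and its discretization part is $o(1/N)$ for every fixed $\mu$ by dominated convergence. With another schedule, \cite{CDGS25} obtains logarithmic dependence on $\fis$, but the number of steps is then linear in $d$ and in $\alpha^{-2}$. Part (b) has logarithmic dependence on $\fis$, no dependence on $d$, and is linear in $\alpha^{-1}$.
\end{rmk}

\begin{rmk}[Square-root step sizes]
Refining a grid near the terminal time to compensate for low regularity is a known device in the approximation of stochastic integrals \cite{Ge02}. The condition $h_i\le\kappa\sqrt{1-t_{i+1}}$ appears in \cite{Ko26b}, where Wasserstein bounds with a factor $\sqrt d$ are proved under Lipschitz-type conditions on the score.
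\end{rmk}

\subsection{Lower bounds for arbitrary schedules}

In this subsection $t_N=1$ and the score is exact, that is, $\score(x,t)=\nabla\log p_t(x)$.

\begin{theorem}\label{thm:lower}
Fix any grid $0<t_0<\dots<t_N=1$ with $N\ge1$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item For every $K>0$ there exist $d$ and $\mu$ with $\fis\le K$ and $\tv(\mu,P^{\euler_1})\gtrsim\min\{1,(\sqrt K+K)/N\}$.
\item For every $K\ge1$ and $q\in[2,4]$ there exist $d$ and $\mu$ with $\fis_q\le K$ and $H(\mu\mid P^{\euler_1})\gtrsim\min\{1,KN^{-q/2}\}$.
\item There exists $\mu$ on $\mathbb R$ with $\sup|(\log f)'|\le1$ and $\tv(\mu,P^{\euler_1})\gtrsim\sqrt{h_{N-1}}$.
\end{enumerate}
\end{theorem}

See Appendix \ref{pf:lower} for the proof. By (c), a grid with last step of order $1/N$ cannot beat $N^{-1/2}$ in total variation, or $1/N$ in relative entropy, even when the relative score is bounded. Parts (a) and (b), together with Corollary \ref{coro:rates}(a) and $\fis\le\fis_q^{2/q}$, give the exact minimax rates.

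\begin{corollary}\label{coro:minimax}
Let infima run over grids with $N$ steps, and suprema over all $d$ and all $\mu$ on $\mathbb R^d$ with $\fis<\infty$. Then
\begin{align*}
\inf\sup_{\fis\le K}\tv(\mu,P^{\euler_1})&\asymp\min\Big\{1,\frac{\sqrt K+K}{N}\Big\}&&(K>0),\\
\inf\sup_{\fis_q\le K}H(\mu\mid P^{\euler_1})&\asymp\frac{K}{N^{q/2}}&&(2\le q\le4,\ 1\le K\le N^{q/2}).
\end{align*}
The cosine schedule attains all of these rates simultaneously.
\end{corollary}

\begin{rmk}
The term $\sqrt K/N$ comes from a Gaussian computation like those in \cite{JZL25,Ko26b}. The term $K/N$ and part (b) come from a different example, whose dimension is exponential in $N$; they concern dimension-free guarantees for the sampler \eqref{eq:em}. The case $q=2$ shows that the order of \eqref{eq:old2} cannot be improved uniformly using $\fis$ alone. Since $2\ent\le\fis$, part (a) also shows that Corollary \ref{coro:rates}(b) is optimal up to the logarithm. We do not know whether that logarithm is needed.
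\end{rmk}

\subsection{Early stopping and intrinsic dimension}

Besides \eqref{eq:em}, \cite{Ko26a} studies the following scheme, which adapts to low-dimensional data as in \cite{HWC26}:
\[
\ada_{t_0}=\sqrt{t_0(1-t_0)}Z_{-1},\qquad
\ada_{t_{i+1}}=\frac{t_{i+1}}{t_i}\ada_{t_i}+h_i\score(\ada_{t_i},t_i)+\sqrt{h_i\frac{1-t_{i+1}}{1-t_i}}Z_i.
\]
Let $\mathcal N(\varrho)$ be the least number of closed balls of radius $\varrho$ covering the support of $\mu$. Essentially following \cite{CCDR26}, put
\[
d_*=\min\Big\{d,\ \inf_{\varrho>0}\big(1+\log\mathcal N(\varrho)+\varrho^2/\delta\big)\Big\}.
\]
The next result is the second-order counterpart of Theorems 3.1, 3.3 and 3.4 of \cite{Ko26a}. It is proved in Appendix \ref{pf:early}.

\begin{theorem}\label{thm:early}
Assume \ref{ass:geom}, \ref{ass:score}, $t_0\le1/2$ and $\kappa,\delta\le1/4$. Put $\ell=\log^2(1/\delta)+\log(1/\kappa)$. Then
\begin{align*}
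H(P^{X_T}\mid P^{\euler_T})&\lesssim\es^2+t_0(d+\E[|X_1|^2])+\E[\psi(\kappa|X_1|^2)]+\kappa^2d^2\ell,\\
H(P^{X_T}\mid P^{\ada_T})&\lesssim\es^2+t_0\E[|X_1|^2]+\E[\psi(\kappa|X_1|^2)]+\kappa^2d_*^2\ell.
\end{align*}
If also $h_i\le\kappa t_i$ for all $i$, then $\E[\psi(\kappa|X_1|^2)]$ can be dropped after adding $\log^2(1/t_0)$ to $\ell$.
\end{theorem}

\begin{rmk}[Comparison to \cite{JZL25}]
When $\delta\le\kappa$, the term $\kappa^2d^2\ell$ is the square of the first term of \eqref{eq:old1} up to a constant. For a sampler with slightly different noise variances, \cite{JZL25} proves the rate $d^2N^{-2}\log^4N$ for general targets under the condition $h_i\le\kappa t_i(1-t_i)$ with $\kappa$ of order $N^{-1}\log N$. Theorem \ref{thm:early} gives the same rate when $t_0$ and $\delta$ are polynomially small. It also covers schedules satisfying only \ref{ass:geom}, such as the cosine schedule with a positive offset \cite[Example 3.1]{Ko26a}.
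\end{rmk}

\appendix
\section{Additional proofs}

\subsection{Martingale inequalities}

Throughout, $\Psi$ denotes either $\psi$ or the identity on $[0,\infty)$. In both cases $\Psi(\lambda x)\le\max\{\lambda,\lambda^2\}\Psi(x)$ and $\Psi(x+y)\le4\Psi(x)+4\Psi(y)$. Since $\sqrt{xy}\le\max\{\lambda x,y/\lambda\}$, we also have
\begin{equation}\label{eq:young}
\Psi(\sqrt{xy})\le\lambda\Psi(x)+\lambda^{-2}\Psi(y)\qquad(0<\lambda\le1).
\end{equation}
For a real continuous local martingale $Y$ starting from $0$, the Burkholder--Davis--Gundy inequality for moderate functions \cite[Theorem IV.4.10]{ReYo99} gives
\begin{equation}\label{eq:bdg}
\E[\Psi(Y^*)]\lesssim\E[\Psi(\qv Y_T^{1/2})].
\end{equation}
We record its usual dimension-free consequences.

\begin{lemma}\label{lem:bdg}
Let $M$ be a continuous square-integrable martingale on $[s,T]$ with values in a separable Hilbert space.
\begin{enumerate}[label={\normalfont(\alph*)}]
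\item If $M_s=0$, then $\E[\Psi((M^*)^2)]\asymp\E[\Psi(\qv M_T)]$.
\item $\E[\psi(\qv M_T)]\lesssim\E[\psi(|M_T|^2)]$ and $\|\qv M_T\|_2\lesssim\|M_T\|_4^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By It\^o's formula, $Y=|M|^2-\qv M$ is a local martingale with $\qv Y_T\le4(M^*)^2\qv M_T$. Let $(\xi,\xi')$ be the pair $((M^*)^2,\qv M_T)$ in either order. Then $\xi\le\xi'+Y^*$, so \eqref{eq:bdg} and \eqref{eq:young} give
$\E[\Psi(\xi)]\lesssim\lambda\E[\Psi(\xi)]+\lambda^{-2}\E[\Psi(\xi')]$.
These expectations are finite, and a small universal $\lambda$ proves the claim.

(b) Applying (a) to $M-M_s$ gives $\E[\psi(\qv M_T)]\lesssim\E[\psi((M^*)^2)]$. Split $M$ into the martingales closed by $M_T1_{\{|M_T|\le1\}}$ and $M_T1_{\{|M_T|>1\}}$. Doob's inequality, in $L^4$ for the first and in $L^2$ for the second, yields the first bound. For the second bound, apply the first to $\lambda M$, divide by $\lambda^4$ and let $\lambda\downarrow0$.
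\end{proof}

We also use the following fact \cite[Proposition 1]{Le13}. If $B$ is a Wiener process on $[0,T]$ with respect to some filtration and $u$ is progressively measurable, then
\begin{equation}\label{eq:lehec}
H\big(P^{B+\int_0^\cdot u_tdt}\mid P^B\big)\le\frac12\E\int_0^T|u_t|^2dt.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The martingale $v$ is bounded in $L^2$, so it extends continuously to $T$. Put $\nu=P^{X_T}$ and $\widehat\nu=P^{\euler_T}$. Let $e_t=v_t-v_{t_i}$ for $t\in[t_i,t_{i+1})$ and $e_t=0$ for $t<t_0$. Define
\[
L_t=\exp\Big(-\int_0^te_s\cdot dW_s-\frac12\int_0^t|e_s|^2ds\Big),\qquad
\tau=\inf\{t\le T:|L_t-1|=1/2\},
\]
with $\inf\emptyset=\infty$. Set
\[
\Delta=\sup_{t\le T}|L_{t\wedge\tau}-1|\le\frac12,\qquad V=\int_0^T|e_t|^2dt.
\]
Note that $1_{\{\tau\le T\}}\le4\Delta^2$.

\medskip\noindent\textbf{Step 1: bounds for $\Delta$ and $V$.}
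Consider the martingale $s\mapsto\int_{t_0}^s1_{[u,u+r(u))}(\cdot)\,dv_u$ with values in $L^2([0,T];\mathbb R^d)$. Its terminal value is the path $e$, and its quadratic variation is $\int_{t_0}^Tr\,d\qv v\le A$. Also $\qv L_{T\wedge\tau}\le\frac94V$. Two applications of Lemma \ref{lem:bdg}(a) give
\[
\E[\Psi(\Delta^2)]\lesssim\E[\Psi(V)]\lesssim\E[\Psi(A)].
\]
Considering $V\le1$ and $V>1$ separately shows that $\Delta^2V\le\psi(\Delta^2)+\psi(V)$. Therefore
\begin{equation}\label{eq:step1}
\E[\Delta^2V]\lesssim\E[\psi(A)],\qquad\E[\Delta^2]+\E[\Delta\sqrt V]\lesssim\E[A].
\end{equation}

\medskip\noindent\textbf{Step 2: an intermediate law.}
Let $P'$ be the probability measure with $dP'/dP=L_{T\wedge\tau}\in[1/2,3/2]$, and let $\nu'$ be the law of $X_T$ under $P'$. Then $\nu'=(1+g)\nu$, where
\[
g(X_T)=\E[L_{T\wedge\tau}-1\mid X_T],\qquad|g|\le1/2.
\]
By Girsanov's theorem, $W'_t=W_t+\int_0^{t\wedge\tau}e_sds$ is a Wiener process under $P'$. Let $b_t=X_{t_i}/t_i+\score(X_{t_i},t_i)$ on $[t_i,t_{i+1})$ and $b_t=0$ on $[0,t_0)$. The process $u=v-e-b$ satisfies $\E\int_0^T|u_t|^2dt\le\eps^2$ by \ref{ass:score}, and
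\[
B_t:=X_t-\int_0^tb_sds=W'_t+\int_0^t(u_s+1_{\{s\ge\tau\}}e_s)ds.
\]
Running the recursion \eqref{eq:em} with the increments of a path in place of the noise terms defines a measurable map on path space. This map sends $B$ to $X_T$ and the Wiener measure to $\widehat\nu$. Hence data processing, \eqref{eq:lehec} and \eqref{eq:step1} give
\[
H(\nu'\mid\widehat\nu)\le\tfrac32\big(\eps^2+\E[1_{\{\tau\le T\}}V]\big)\lesssim\eps^2+\E[\psi(A)].
\]
On $\{\tau>T\}$, $B$ coincides with $W'+\int_0^\cdot u_sds$. Applying \eqref{eq:lehec} and Pinsker's inequality to the latter process, we get $\tv(\nu',\widehat\nu)\le P'(\tau\le T)+\eps\lesssim\E[A]+\eps$.

The measure $\nu''=(1+2g)\nu$ is a probability measure and $\nu'=(\nu+\nu'')/2$. Expanding the logarithms gives the parallelogram identity
\[
H(\nu\mid\widehat\nu)+H(\nu''\mid\widehat\nu)=2H(\nu'\mid\widehat\nu)+H(\nu\mid\nu')+H(\nu''\mid\nu').
\]
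Each of the last two terms is at most the corresponding $\chi^2$-divergence, which equals $\int g^2/(1+g)\,d\nu\le2\int g^2d\nu$. We conclude that
\begin{equation}\label{eq:step2}
H(\nu\mid\widehat\nu)\lesssim\eps^2+\E[\psi(A)]+\int g^2d\nu,\qquad
\tv(\nu,\widehat\nu)\lesssim\eps+\E[A]+\int|g|d\nu.
\end{equation}

\medskip\noindent\textbf{Step 3: a perturbation with zero time integral.}
For $t\in[t_i,t_{i+1})$ put $c_t=1_{\{t_i<\tau\}}L_{t_i}\le3/2$. On each step $d(re)=r\,dv-e\,dt$, and $re$ vanishes at both ends of the step. Hence
\begin{equation}\label{eq:M}
M_t:=\int_{t_0}^tc_sr(s)dv_s=\int_{t_0}^tc_se_sds+r(t)c_te_t.
\end{equation}
For $t_0\le t<T$ define
\[
\Phi(t)=\exp\Big(-\int_{t_0}^t\frac{ds}{w(s)}\Big),\qquad
Y_t=\Phi(t)\int_{t_0}^t\frac{dM_s}{\Phi(s)},\qquad U_t=\frac{Y_t}{w(t)},
\]
so that $dY=dM-U\,dt$. Since $w'\ge-1$, the function $w/\Phi$ is non-decreasing. In particular $\Phi(T-)=0$, and $Y_t\to0$ in $L^2$ as $t\uparrow T$ by It\^o's isometry and dominated convergence. The same monotonicity and $\Phi'=-\Phi/w$ give
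\[
\int_s^T\Big(\frac{\Phi(t)}{\Phi(s)w(t)}\Big)^2dt\le\frac1{w(s)}\int_s^T\frac{\Phi(t)}{\Phi(s)w(t)}dt=\frac1{w(s)}.
\]
By It\^o's isometry and Fubini's theorem,
\begin{equation}\label{eq:U}
\E\int_{t_0}^T|U_t|^2dt\le\E\int_{t_0}^T\frac{d\qv M_s}{w(s)}\le\frac94\Lambda^2<\infty.
\end{equation}
Let $a=ce-U$ on $[t_0,T)$, $a=0$ on $[0,t_0)$, and $D_t=\int_0^ta_sds$. By \eqref{eq:M},
\[
D_t=Y_t-r(t)c_te_t\qquad(t_0\le t<T).
\]
Thus $D_T=0$ a.s., and Proposition \ref{prop:ibp} applies to $a$.

\medskip\noindent\textbf{Step 4: a pathwise bound for $D$.}
Let $S_t=\int_{t_0}^t\eta^{-1/2}dM$. Since $r\le\eta$, we have $\qv S_T\le\frac94A$. If $\varphi$ is a positive, continuous, non-decreasing function on $[s,t]$, then
\[
\Big|\int_s^t\varphi\,dS\Big|=\Big|\varphi(s)(S_t-S_s)+\int_s^t(S_t-S_u)d\varphi(u)\Big|\le2\varphi(t)S^*.
\]
We apply this to
\[
Y_t=\Phi(t)\int_{t_0}^t\frac{\sqrt\eta}{\Phi}dS
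\quad\text{and}\quad
r(t)c_te_t=r(t)\int_{t_i}^t\frac{\sqrt\eta}{r}dS\quad(t_i\le t<t_{i+1}).
\]
The function $\eta/\Phi^2=(\eta/w)(w/\Phi)(1/\Phi)$ is non-decreasing. So is $\eta/r^2=(\eta/w)(w/r)(1/r)$ on each step, because $(w/r)'\ge(w-r)/r^2\ge0$ there. Hence $|D_t|\le4\sqrt{\eta(t)}\,S^*$.

It follows that $\int D\cdot dv$ has quadratic variation at most $16(S^*)^2A$. By \eqref{eq:bdg}, \eqref{eq:young} and Lemma \ref{lem:bdg}(a), the variable $J_3=\int_0^TD_t\cdot dv_t$ satisfies
\begin{equation}\label{eq:J3}
\E[\Psi(|J_3|)]\lesssim\E[\Psi((S^*)^2)]+\E[\Psi(A)]\lesssim\E[\Psi(A)].
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
For $t\in[t_i,t_{i+1})$ put $R_t=(1_{\{t<\tau\}}L_t-c_t)e_t$. Then $|R_t|\le3\Delta|e_t|$. Indeed, the scalar factor is $L_t-L_{t_i}$ if $t<\tau$; its modulus is at most $3/2=3\Delta$ if $t_i<\tau\le t$; and it vanishes if $\tau\le t_i$. Now
\[
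L_{T\wedge\tau}-1=-\int_{t_0}^T1_{\{t<\tau\}}L_te_t\cdot dW_t=-\int_{t_0}^T(R_t+U_t+a_t)\cdot dW_t.
\]
By Proposition \ref{prop:ibp}, $g(X_T)=-\E[J\mid X_T]$, where
\[
J=J_1+J_2+J_3,\qquad J_1=\int_{t_0}^TR_t\cdot dW_t,\qquad J_2=\int_{t_0}^TU_t\cdot dW_t.
\]
We have $\E[J_1^2]\le9\E[\Delta^2V]$, and $\E[|J_1|]\lesssim\E[\Delta\sqrt V]$ by \eqref{eq:bdg}. Together with \eqref{eq:step1}, \eqref{eq:U} and \eqref{eq:J3}, this gives
\[
\E[|J|]\lesssim\Lambda+\E[A],\qquad\E[\psi(|J|)]\lesssim\Lambda^2+\E[\psi(A)].
\]
Clearly $\int|g|d\nu\le\E[|J|]$. Since $|g|\le1/2$, we have $2|g(X_T)J|\le g(X_T)^2+\psi(|J|)$. As $\int g^2d\nu=-\E[g(X_T)J]$, it follows that $\int g^2d\nu\le\E[\psi(|J|)]$. Substituting into \eqref{eq:step2} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fisher}}\label{pf:fisher}

Take $w(t)=1-t$ and $\eta=\kappa\sqrt{w\max\{w,\rho\}}$. On each step, $\kappa^2r^2/\eta^2=(r/w)\min\{r/w,r/\rho\}$ is non-increasing, so \ref{ass:cos} gives $r\le\eta$. The other requirements of admissibility are clear. By Proposition \ref{prop:fisher} and the Cauchy--Schwarz inequality, $\eps^2\le\es^2+2t_0\ent$ and
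\[
\Lambda^2\le\E\int_{t_0}^1\frac{\eta^2}{w}d\qv v\le\kappa^2(2\ent+\rho\fis),\qquad
\E[A]\le\kappa\sqrt{2\ent(2\ent+\rho\fis)}.
\]
Theorem \ref{thm:main} now gives \eqref{eq:f-tv}.

For \eqref{eq:f-kl}, note that $A\le\kappa\rho\qv v_1+\kappa G$ with $G=\int_0^1(1-t)d\qv v_t$. If $\rho=1$, then simply $A\le\kappa\qv v_1$. By Lemma \ref{lem:bdg}(b),
\[
\E[\psi(\kappa\rho\qv v_1)]\lesssim\int\psi(\kappa\rho|\nabla\log f|^2)d\mu.
\]
Next, $G$ is the quadratic variation of the martingale $s\mapsto(v_{t\wedge s})_{t\in[0,1]}$ in $L^2([0,1];\mathbb R^d)$. Lemma \ref{lem:bdg}(b) and \eqref{eq:logf} therefore give
\[
\E[\psi(\kappa G)]\lesssim\E\Big[\psi\Big(\kappa\int_0^1|v_t|^2dt\Big)\Big]
\lesssim\int\psi(\kappa\log_+f)d\mu+\kappa^2\E\Big[\Big(\int_0^1v_t\cdot dW_t\Big)^2\Big].
\]
The last term equals $2\kappa^2\ent$. This proves \eqref{eq:f-kl}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

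Set $t_{-1}=0$ and $h_{-1}=t_0$. We first show that, for any grid, the sampler loses a fixed fraction of the mass of some rare cluster at distance of order $\sqrt N$.

\begin{lemma}\label{lem:rare}
Let $R=\sqrt{480N}$. There exist $p\in(0,e^{-R^2/4}]$ and a half-line $\mathcal E$ such that, for the target $\mu_1=(1-p)N(0,1)+pN(R,1)$,
\[
\mu_1(\mathcal E)\ge p/2\quad\text{and}\quad P(\euler_1\in\mathcal E)\le p/4.
\]
\end{lemma}

\begin{proof}
Let $\sigma(y)=1/(1+e^{-y})$ and $p=\sigma(z)$, with $z$ to be chosen. By Proposition \ref{prop:known}(c), the drift at $(t,x)$ is $R\sigma(z+Rx-R^2t/2)$. Put $a_i=R^2h_i$ and $Y_i=z+R\euler_{t_i}-R^2t_i/2$. Then
\[
Y_0=z-a_{-1}/2+\sqrt{a_{-1}}Z_{-1},\qquad Y_{i+1}=Y_i+a_i(\sigma(Y_i)-1/2)+\sqrt{a_i}Z_i.
\]
This is a Markov chain started from $Y_{-1}=z$, and its transition kernels do not depend on $z$. Define
\[
u_i(y)=P(Y_N>0\mid Y_i=y),\qquad Q_i=\int_{\mathbb R}e^{-y}u_i(y)dy\qquad(-1\le i\le N).
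\]

\textbf{Step 1: a pointwise bound.}
Let $y\le0$, $a>0$, $b=\sigma(y)-\frac12=\frac12\tanh(y/2)$ and $\xi\sim N(ab,a)$. We claim that $\E[\sigma(y+\xi)]\le\sigma(y)$. The density of $\xi$ is $e^{bx}$ times an even function, and
\[
\sigma(y+x)-\sigma(y)=\frac{\sinh(x/2)}{2\cosh(y/2)\cosh((y+x)/2)}.
\]
Pairing $x$ with $-x$, it suffices to show that
\[
\log\cosh\frac{|y|+x}2-\log\cosh\frac{|y|-x}2\le x\tanh\frac{|y|}2\qquad(x\ge0).
\]
Both sides vanish at $x=0$, and the derivative of the left side is $\sinh|y|/(\cosh y+\cosh x)\le\tanh(|y|/2)$. This proves the claim. Consequently $(\min\{2\sigma(Y_i),1\})_{i\ge0}$ is a supermartingale, and
\[
u_i(y)\le\min\{2e^y,1\}\le\sqrt2e^{y/2}\qquad(0\le i\le N).
\]

\textbf{Step 2: each step adds at most a constant to $Q$.}
Fix $i\in\{-1,\dots,N-1\}$, write $a=a_i$, and let $\bar u(y)=\E[u_{i+1}(y-a/2+\sqrt aZ_i)]$. Then
\[
\int e^{-y}\bar u(y)dy=Q_{i+1},\qquad\bar u(y)\le\sqrt2e^{y/2-a/8}.
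\]
For $i=-1$ this gives $Q_{-1}=Q_0$. For $i\ge0$ we have $u_i=\bar u\circ F$ with $F(y)=y+a\sigma(y)$. Since $F'\ge1$, a change of variables gives $Q_{i+1}\ge\int e^{-F(y)}u_i(y)dy$. Hence
\[
Q_i\le Q_{i+1}+\int e^{-y}(1-e^{-a\sigma(y)})u_i(y)dy.
\]
The integral over $y>-2$ is at most $e^2$. For $y\le-2$ we have $\sigma(y)\le1/8$, so $u_i(y)\le\sqrt2e^{y/2-a/16}$; also $e^{-y}(1-e^{-a\sigma(y)})\le a$. This range contributes at most $2\sqrt2e^{-1}ae^{-a/16}\le32\sqrt2e^{-2}$. Therefore $Q_i\le Q_{i+1}+14$. Since $Q_N=1$, we obtain $Q_{-1}\le15N$.

\textbf{Step 3: choice of $z$.}
By Step 2, some $z\in[-R^2/2,-R^2/4]$ satisfies $e^{-z}u_{-1}(z)\le60N/R^2=1/8$. For this $z$ we have $p\le e^z\le2p$. Let $\mathcal E=\{x:z+Rx-R^2/2>0\}$. Then $P(\euler_1\in\mathcal E)=u_{-1}(z)\le p/4$. Since $\mathcal E\supset(R,\infty)$, we also have $\mu_1(\mathcal E)\ge p/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
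\textbf{Part (b), and part (a) for $K\ge1$.}
Take $R,p,z,\mu_1,\mathcal E$ from Lemma \ref{lem:rare} and its proof. Let $\lambda=\min\{1,K/(3R^q)\}$. Then $\lambda\ge1/(3R^4)\ge p$, so $d=\lfloor\lambda/p\rfloor$ satisfies $\lambda/2\le dp\le\lambda$. Let $\mu=\mu_1^{\otimes d}$.

We have $|\nabla\log f(x)|^2\le R^2S(x)$, where $S(x)=\sum_j\sigma(z+Rx_j-R^2/2)$. Under $\mu$, the summands are independent, lie in $[0,1]$ and have mean $p$. Hence $\int S\,d\mu\le\lambda$ and $\int S^2d\mu\le2\lambda$. Since $S^{q/2}\le S+S^2$, we get $\fis_q\le3\lambda R^q\le K$.

The coordinates of $\euler_1$ are independent copies of the one-dimensional sampler. Considering the event that no coordinate lies in $\mathcal E$, we find
\[
\tv(\mu,P^{\euler_1})\ge(1-p/4)^d-(1-p/2)^d\ge\frac{dp}4(1-p/2)^{d-1}\ge\frac\lambda{16}.
\]
Relative entropy is additive over products and dominates the squared Hellinger distance. Thus $H(\mu\mid P^{\euler_1})\ge d(\sqrt{p/2}-\sqrt{p/4})^2\gtrsim\lambda$. This proves (b), and $q=2$ gives (a) for $K\ge1$.

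\textbf{Part (a) for $K<1$.}
Let $a=\sqrt K$ and $\mu=N(0,1+a)$, so that $\fis=a^2/(1+a)\le K$. The drift is $ax/(1+at)$. Hence $\euler_1$ is centered normal with variance $s^2=(1+a)^2\sum_{i=-1}^{N-1}h_i(1+at_{i+1})^{-2}\ge1$. Telescoping gives $\sum_ih_i/\{(1+at_i)(1+at_{i+1})\}=1/(1+a)$, and so
\[
1+a-s^2=\sum_{i=-1}^{N-1}\frac{(1+a)^2ah_i^2}{(1+at_i)(1+at_{i+1})^2}\ge\frac a2\sum_{i=-1}^{N-1}h_i^2\ge\frac a{2(N+1)}.
\]
Both variances lie in $[1,2]$. Comparing the masses of $[-1,1]$ gives $\tv(\mu,P^{\euler_1})\gtrsim a/N$.

\textbf{Part (c).}
Let $h=h_{N-1}$, $\omega=4/\sqrt h$, $a=1/(2\omega)\le1/8$ and $f(x)=1+a\sin\omega x$. Then $|(\log f)'|\le1$ and $\tv(\mu,\gamma_1)\ge\frac a2\int\sin^2(\omega x)\gamma_1(dx)\ge a/5$. Since $f*\phi_{1-t}(x)=1+ae^{-\omega^2(1-t)/2}\sin\omega x$, the drift at time $t$ is bounded by $e^{-\omega^2(1-t)/2}$. By \eqref{eq:lehec},
\[
H(P^{\euler_1}\mid\gamma_1)\le\frac12\sum_{i=0}^{N-1}h_ie^{-\omega^2(1-t_i)}\le\frac12(h+\omega^{-2})e^{-\omega^2h}=34e^{-16}a^2.
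\]
Pinsker's inequality gives $\tv(P^{\euler_1},\gamma_1)\le a/10$. Hence $\tv(\mu,P^{\euler_1})\ge a/10=\sqrt h/80$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:early}}\label{pf:early}

Let $\theta(t)=t/(1-t)$ and $G_j=\int_{t_0}^T(j+\theta(t))d\qv m_t$ for $j\in\{0,1\}$.

\begin{lemma}\label{lem:mom}
Under the assumptions of Theorem \ref{thm:early}, $\E[\tr\Gamma_t^2]\lesssim d_*^2$ for $1/2\le t\le T$, and
\[
\E[\psi(\kappa G_1)]\lesssim\E[\psi(\kappa|X_1|^2)]+\kappa^2d_*^2\log^2\frac1\delta,\qquad
\E[\psi(\kappa G_0)]\lesssim\kappa^2d_*^2\log^2\frac1{t_0\delta}.
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,T]$ and write $y=X_t/t=X_1+\theta(t)^{-1/2}Z$, with $Z\sim\gamma_d$ independent of $X_1$. We first show that
\begin{equation}\label{eq:l4}
\|X_1-m_t\|_4^2\lesssim d_*/\theta(t).
\end{equation}
By Jensen's inequality, $\|X_1-m_t\|_4\le2\|X_1-\hat x\|_4$ for any function $\hat x$ of $y$. The choice $\hat x=y$ gives \eqref{eq:l4} with $d$ in place of $d_*$.

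Next, cover the support of $\mu$ by $\mathcal N(\varrho)<\infty$ balls of radius $\varrho$. Let $x^*$ and $\hat x$ be the centers nearest to $X_1$ and $y$, respectively. From $|y-\hat x|\le|y-x^*|$ we get $|\hat x-x^*|^2\le2(y-x^*)\cdot(\hat x-x^*)$. Hence $|\hat x-X_1|\le3\varrho+2\theta(t)^{-1/2}\zeta$, where, given $X_1$, $\zeta$ is the maximum modulus of at most $\mathcal N(\varrho)$ standard normal variables. Since $\|\zeta\|_4^2\lesssim1+\log\mathcal N(\varrho)$ and $\theta(t)\le1/\delta$, \eqref{eq:l4} follows.

The first assertion follows from \eqref{eq:l4} and $\tr\Gamma_t^2\le(\tr\Gamma_t)^2$. By Lemma \ref{lem:bdg}(b), $\|\qv m_T-\qv m_t\|_2\lesssim d_*/\theta(t)$. Thus, for $0<s\le1/2$,
\[
\Big\|\int_s^T\theta\,d\qv m\Big\|_2
=\Big\|\theta(s)(\qv m_T-\qv m_s)+\int_s^T(\qv m_T-\qv m_t)d\theta(t)\Big\|_2\lesssim d_*\log\frac1{s\delta}.
\]
Taking $s=t_0$ gives the bound for $G_0$. For $G_1$, use $G_1\le2\qv m_1+\int_{1/2}^T\theta\,d\qv m$ and Lemma \ref{lem:bdg}(b).
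\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:early}]
Take $j=1$ to prove the displayed bounds and $j=0$ to prove the last assertion. We use the elementary inequalities
\begin{equation}\label{eq:elem}
\kappa x\le\kappa^2+\psi(x),\qquad\int_0^b\frac{\min\{3\kappa b,x\}^2}{x}dx\lesssim\kappa^2b^2\log\frac1\kappa.
\end{equation}

\textbf{The scheme $\euler$.}
Let $w(t)=\min\{j+t,T-t\}$ and $\eta(t)=\kappa\min\{j+t,1-t\}$. Then $r\le\min\{w,\eta\}$, and $\eta/w=\kappa\max\{1,\min\{j+t,1-t\}/(T-t)\}$ is non-decreasing. So the pair is admissible. By \eqref{eq:v2}, $\eps^2\le\es^2+t_0(d+\E[|X_1|^2])$. Since $\Gamma_t$ is positive semidefinite, Proposition \ref{prop:known}(b) gives
\[
\frac{d\qv v_t}{dt}\le\frac{\tr\Gamma_t^2+d}{(1-t)^2},\qquad\frac{d\qv m_t}{dt}=\tr\Gamma_t^2.
\]
As $\eta(t)/(1-t)^2\le2\kappa(j+\theta(t))$, we obtain $A\le2\kappa G_j+\kappa d\log(1/\delta)$.

For $t\le T-\delta$ we have $\eta\le2\kappa w$, so $r^2/w\le2\kappa\eta$. For $t>T-\delta$ we have $w=T-t$ and $r\le\min\{2\kappa\delta,T-t\}$, and $\E[d\qv v_t/dt]\lesssim d^2/\delta^2$ by Lemma \ref{lem:mom}. Hence \eqref{eq:elem} gives
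\[
\Lambda^2\lesssim\kappa\E[A]+\kappa^2d^2\log(1/\kappa)\lesssim\E[\psi(A)]+\kappa^2d^2\log(1/\kappa).
\]
Theorem \ref{thm:main} and Lemma \ref{lem:mom} now give the claims for $\euler$.

\textbf{The scheme $\ada$.}
We identify it with \eqref{eq:em} for another target. Put $\Theta=\theta(T)$, $s=\theta(t)/\Theta\in[0,1]$ and $\widetilde X_s=X_t/((1-t)\sqrt\Theta)$. The process $\beta_t/(1-t)$ is a Wiener process in the time $\theta(t)$. Therefore $\widetilde X_s=s\sqrt\Theta X_1+\widetilde B_s$, with $\widetilde B$ a Wiener process independent of $X_1$. So $\widetilde X$ is a F\"ollmer process, and its drift $\widetilde v_s=\sqrt\Theta\,m_t$ is bounded in $L^2$.

With $\theta_i=\theta(t_i)$ and $\widehat m_i(x)=x/t_i+(1-t_i)\score(x,t_i)$, the recursion for $\ada$ reads
\[
\frac{\ada_{t_0}}{1-t_0}=\sqrt{\theta_0}Z_{-1},\qquad
\frac{\ada_{t_{i+1}}}{1-t_{i+1}}=\frac{\ada_{t_i}}{1-t_i}+(\theta_{i+1}-\theta_i)\widehat m_i(\ada_{t_i})+\sqrt{\theta_{i+1}-\theta_i}Z_i.
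\]
After division by $\sqrt\Theta$, this is the Euler--Maruyama scheme for $\widetilde X$ on the grid $(\theta_i/\Theta)_i$ with estimated drift $\sqrt\Theta\,\widehat m_i$. We apply Theorem \ref{thm:main} to it; rescaling does not change relative entropy.

We have $m_t=X_t/t+(1-t)\nabla\log p_t(X_t)$ and $\theta_{i+1}-\theta_i=h_i/\{(1-t_i)(1-t_{i+1})\}$. Hence \ref{ass:geom} and \ref{ass:score} give $\eps^2\le(1+\kappa)\es^2+2t_0\E[|X_1|^2]$. Moreover $\theta_{i+1}-\theta_i\le3\kappa(j+\theta_i)$; for $j=0$ this uses $\max\{t_i,1-t_{i+1}\}\ge1/3$. So, in the variable $\theta=\Theta s$, the formulas
\[
\Theta w=\min\{j+\theta,\Theta-\theta\},\qquad\Theta\eta=3\kappa(j+\theta)
\]
define an admissible pair, for which $A=3\kappa G_j$ and $\Lambda^2=\E\int(\Theta r)^2(\Theta w)^{-1}d\qv m$.

For $t\le T-\delta$ we have $\eta=3\kappa w$, so $r^2/w\le3\kappa\eta$. For $t>T-\delta$ we have
\[
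\Theta w\ge\frac{\Theta-\theta}2,\qquad\Theta r\le\min\Big\{\frac{3\kappa}\delta,\Theta-\theta\Big\},\qquad
\E\Big[\frac{d\qv m}{d\theta}\Big]=(1-t)^2\E[\tr\Gamma_t^2]\lesssim\delta^2d_*^2.
\]
By \eqref{eq:elem} with $b=1/\delta$, $\Lambda^2\lesssim\E[\psi(A)]+\kappa^2d_*^2\log(1/\kappa)$. Lemma \ref{lem:mom} finishes the proof.
\end{proof}

\end{document}
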